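# Instrument strength and the limits of GMM weighting in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When instruments are curves, or outnumber the observations, their sample covariance cannot be inverted. This paper determines how much of the gain from efficient weighting can still be recovered. We assume independent and identically distributed observations, fourth moments for the regressor and the error, and independent sub-Gaussian principal component scores for the instrument. For one endogenous regressor, we find the minimax risk up to constant factors in the risk and in the sample size. The classes considered place an arbitrary upper bound on the spectrum of the instrument and a lower bound, at most a small constant, on the ridge first-stage fit. The answer is an explicit strength index, in which the regularization of the weight cannot go below a floor set by the tail of the spectrum. A data-driven estimator attains this precision in probability, and estimates the index, when the index is large compared with $\log^2 n$. Its weight may be indefinite, and in one example it is consistent while no nonnegative spectral weight makes the same split-sample estimator consistent. For functional regressors in polynomial Hilbert scales, we obtain the minimax rate without assuming common eigenfunctions. In one of its three regimes, not knowing the covariance of the instrument costs a power of the sample size.

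**Keywords:** instrumental variable, functional data, many weak instruments, weighting operator, minimax risk.

**JEL Classification:** Primary C26; secondary C14

## 1 Introduction

Instruments are often curves or very long vectors. A model that covers both cases is

$$y=\langle z,\varphi\rangle+u,\qquad \mathbb E(uw)=0, \tag{1.1}$$

where the regressor $z$ and the instrument $w$ take values in Hilbert spaces. With a fixed number of instruments, the Generalized Method of Moments (GMM) weights the moments by their inverse covariance, and estimating that covariance costs nothing to first order (Hansen, 1982). With infinitely many, the sample covariance has rank at most $n$ and this argument fails.

Florens and Van Bellegem (2014) study Tikhonov estimators in (1.1) and raise two questions. The first is what a strong instrument should mean in this setting. The second is whether premultiplying the moments by an estimated operator affects the rate of convergence. They prove invariance for powers of the moment covariance, when the operators share their eigenfunctions and the error in the weight is negligible. They leave the general case open.

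This paper treats the two questions together from a minimax point of view. Let $\lambda_1\ge\lambda_2\ge\cdots$ bound the eigenvalues of the covariance $\Sigma$ of $w$, and set

$$\kappa_n=\Big(\lambda_n^2+\frac1n\sum_{j>n}\lambda_j^2\Big)^{1/2}. \tag{1.2}$$

If $w$ has independent sub-Gaussian scores, the weights $(\Sigma+\rho)^{-1}$ with $\rho\ge\kappa_n$, and their mixtures, can be imitated up to constants from $O(n)$ observations. Our main result is that, for one regressor and over the classes of Section 2.2, no estimator of any form does better than the best of these weights, up to constant factors in the risk and in the sample size. No rate of decay is imposed on the spectrum or on the first stage.

The obstruction is that a relevant component with small variance can be concealed by many irrelevant ones. For example, suppose the spectrum is that of a Brownian bridge and the first stage is carried by the $J$th principal component. Uniformly consistent estimation over the corresponding class is possible if and only if $J=o(n^{5/4})$. If $\Sigma$ is known, $J=o(n^2)$ suffices.

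The closest earlier results concern $K<n$ instruments with concentration parameter $\mu^2$. Consistent estimation is then possible when $\mu^2/\sqrt K\to\infty$ (Chao & Swanson, 2005), and this condition is necessary (Mikusheva & Sun, 2022). Regularized methods allow more instruments than observations and come with sufficient conditions for their validity (Carrasco & Florens, 2000; Carrasco, 2012; Hansen & Kozbur, 2014; Dovì, Kock, & Mavroeidis, 2023). Minimax rates for ill-posed instrumental regression are given by Chen and Reiss (2011), Johannes (2016) and Meunier, Li, Christensen, and Gretton (2024), and under drifting identification by Han, Lane, and Sokullu (2026). Their lower bounds do not measure the cost of an unknown weight. In ordinary regression, Verzelen and Gassiat (2018) show that an unknown design covariance can prevent consistent estimation of the explained variance. That is the closest precedent we know for our lower bound. It does not settle the present problem, because $\varphi$ can be estimated without knowing the first-stage fit.

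Several of our tools are borrowed. Sample splitting follows Angrist and Krueger (1995). The division of the spectrum into a head and a tail follows Bartlett, Long, Lugosi, and Tsigler (2020). Negative ridge parameters appear in Kobak, Lomond, and Sanchez (2020) and Tsigler and Bartlett (2023). The effective dimension that we use occurs in regularized testing (Hagrass, Sriperumbudur, & Li, 2024), and finding a least favourable prior by duality is standard in signal detection (Ingster & Suslina, 2003). Lemma A.4 is related to the anti-concentration bounds of Götze, Naumov, Spokoiny, and Ulyanov (2019).

Section 2 defines the estimator, states the minimax theorem and discusses instrument strength. Section 3 selects the weight from the data and explains why it is allowed to be indefinite. Section 4 treats functional regressors. The proofs of the theorems are in the appendix.

## 2 The model and the minimax risk

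### 2.1 Definition of the estimator

Let $\mathcal F$ and $\mathcal W$ be separable real Hilbert spaces, with $\mathcal W$ of infinite dimension. Finitely many instruments correspond to a covariance of finite rank.

**Assumption 1.** *The observations are independent copies of $(y,z,w)\in\mathbb R\times\mathcal F\times\mathcal W$. This vector has a finite second moment and satisfies (1.1).*

Write $\Sigma q=\mathbb E(\langle w,q\rangle w)$ and $Th=\mathbb E(\langle z,h\rangle w)$. The ordered eigenvalues of $\Sigma$ are $\lambda_j(\Sigma)$, with orthonormal eigenvectors $\psi_j$.

**Assumption 2.** *We have $w=\sum_j\lambda_j(\Sigma)^{1/2}\xi_j\psi_j$, where the $\xi_j$ are independent, have mean zero and variance one, and satisfy $\mathbb E e^{s\xi_j}\le e^{\sigma^2s^2/2}$ for all real $s$. The constant $\sigma\ge1$ is fixed.*

This covers every centred Gaussian instrument. The first stage may be nonlinear and the error heteroskedastic. If $u$ has a fourth moment, the covariance of $uw$ is at most a multiple of $\Sigma$, and under homoskedasticity it is proportional to $\Sigma$. We therefore build the weights from $\Sigma$.

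We write $\|\cdot\|_4$ for the $L^4$ norm. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that the reverse also holds. In the theorems of Sections 2 and 3, constants depend only on $\sigma$.

The estimator uses disjoint subsamples, numbered $0,1,2$, each of size $N=C_0n$. Here $C_0$ is a sufficiently large integer. From subsample 0 define

$$W:\mathcal W\to\mathbb R^N,\quad Wq=N^{-1/2}(\langle w_i,q\rangle)_{i\le N},\qquad G=WW^*,$$

and let $\hat\tau$ be the smallest eigenvalue of the matrix $G$. By a *mixture* we mean a finitely supported probability measure $\nu$ on $(0,\infty)$. The weighting operators are

$$B_\rho=\frac1\rho\Big\{I-W^*(G-\hat\tau+\rho)^{-1}W\Big\},\qquad B_\nu=\int B_\rho\,d\nu(\rho). \tag{2.1}$$

If $\hat\tau=0$, then $B_\rho$ is the ridge inverse of the sample covariance $\hat\Sigma=W^*W$. If $\rho<\hat\tau$, it has eigenvalues of both signs.

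For a regressor in $\mathbb R^m$, let $\hat T_i$ and $\hat r_i$ be the sample versions of $T$ and $\mathbb E(yw)$ in subsample $i$. The estimator with weight $B$ is

$$\hat\varphi(B)=(\hat T_1^*B\hat T_2)^{-1}\hat T_1^*B\hat r_2, \tag{2.2}$$

and is set to zero if the matrix is singular. With $B=B_\nu$, it uses the instruments only through their inner products.

### 2.2 Minimax mean square error

We measure relevance by the ridge first-stage fit

$$A(\rho)=T^*(\Sigma+\rho)^{-1}T,\qquad \rho>0.$$

Until Section 4, $\mathcal F=\mathbb R$. With $g_\rho(x)=x/(x+\rho)$, we then have $A(\rho)=\sum_j\{\mathbb E(z\xi_j)\}^2g_\rho(\lambda_j(\Sigma))$.

Fix a nonzero, nonnegative, nonincreasing and summable sequence $\lambda$, and a square summable sequence $\pi$. Put

$$a(\rho)=\sum_j\pi_j^2g_\rho(\lambda_j).$$

Let $\mathcal P(\lambda,\pi)$ be the class of models satisfying Assumptions 1 and 2, $|\varphi|\le1$, $\|u\|_4\le2$, $\|z\|_4\le2$, and

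$$\lambda_j(\Sigma)\le\lambda_j\ \text{ for all }j,\qquad A(\rho)\ge a(\rho)\ \text{ for all }\rho>0. \tag{2.3}$$

These instruments are no more dispersed, and no less relevant, than a reference instrument with spectrum $\lambda$ and first-stage coefficients $\pi$. The minimax risk from $n$ observations is

$$\mathcal R_n=\inf_{\tilde\varphi}\sup_{\mathcal P(\lambda,\pi)}\mathbb E(\tilde\varphi-\varphi)^2 .$$

For a mixture $\nu$, define

$$f_\nu=\int g_\rho\,d\nu,\qquad a_\nu=\sum_j\pi_j^2f_\nu(\lambda_j),\qquad d_\nu=\sum_jf_\nu(\lambda_j)^2 .$$

Thus $na_\nu$ is the concentration retained by the weight, and $d_\nu$ is the effective number of instruments that it uses. The *strength index* is

$$S_n=\sup_{\operatorname{supp}\nu\subset[\kappa_n,\infty)}S_n(\nu),\qquad S_n(\nu)=\frac{(na_\nu)^2}{na_\nu+d_\nu}. \tag{2.4}$$

Let $S_n^\circ$ be the supremum over all mixtures, without the floor $\kappa_n$.

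**Theorem 2.1.** *There are a constant $c_0>0$ and an integer $C$, depending only on $\sigma$, such that for every $n\ge1$, every $\lambda$ and every $\pi$ with $\sum_j\pi_j^2\le c_0$,*

$$\mathcal R_{Cn}\le C\min(1,S_n^{-1}),\qquad \mathcal R_n\ge C^{-1}\min(1,S_{Cn}^{-1}).$$

*The upper bound is attained by $\hat\varphi(B_\nu)$, truncated to $[-1,1]$, for a mixture depending on $(\lambda,\pi,n)$. The lower bound already holds over the Gaussian members of the class. If the estimator is given $\Sigma$, the upper bound holds with $S_n^\circ$ in place of $S_n$.*

The constant $c_0$ limits the fit that the class guarantees, and the actual fit may be larger. Rescaling $\pi$ by a fixed factor changes $S_n$ by a bounded factor.

The index is nondecreasing in $n$ and is at most $n\sum_j\pi_j^2$. Moreover,

$$g_\rho/t\le g_{t\rho}\le g_\rho\qquad(t\ge1), \tag{2.5}$$

so multiplying the floor by a constant changes the index by a bounded factor. This gives the following consequence.

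**Corollary 2.1.** *In Theorem 2.1, let $\lambda$ and $\pi$ depend on $n$, and suppose $\kappa_{\lfloor n/C\rfloor}=O(\kappa_{Cn})$. Then $\mathcal R_n$ is of exact order $\min(1,S_n^{-1})$. In particular, a uniformly consistent estimator exists if and only if $S_n\to\infty$.*

### 2.3 Strong and weak instruments

These results suggest calling an instrument strong when $S_n$ is large. Two examples show what this means.

Suppose first that there are $K$ eigenvalues equal to one, that the others vanish, and that $\mu^2=n\sum_{j\le K}\pi_j^2$. Then $S_n(\nu)=\mu^4/\{\mu^2/f_\nu(1)+K\}$. The floor is zero for $K<n$ and $\sqrt{K/n}$ otherwise. Since $\mu^2\le n$, both cases give

$$S_n\asymp\frac{\mu^4}{\mu^2+K}.$$

We recover the condition $\mu^2/\sqrt K\to\infty$, for every $K$. Here the floor costs nothing.

Suppose next that $\lambda_j=j^{-2b}$ with $b>1/2$, that $\pi_J^2=c_0$, and that the other coefficients vanish. Then $\kappa_n\asymp n^{-2b}$, so Corollary 2.1 applies. Every mixture has $d_\nu\ge Jf_\nu(\lambda_J)^2$. A mixture supported above the floor has $f_\nu(x)\asymp x\int\rho^{-1}d\nu$ on $[0,\lambda_n]$, so for $J>n$ it has $d_\nu\gtrsim n(J/n)^{4b}f_\nu(\lambda_J)^2$. Point masses at $\lambda_J$ and at $\max(\lambda_J,\kappa_n)$ attain these orders. Therefore, with constants that also depend on $b$,

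$$S_n\asymp n\min\{1,(n/J)^{4b}\},\qquad S_n^\circ\asymp n\min\{1,n/J\}.$$

The classical efficiency bound is of order $1/n$ whatever the value of $J$. The choice $b=1$ gives the thresholds quoted in the introduction.

## 3 Choice of the weighting operator

### 3.1 A data-driven weight

We use three more subsamples of size $N$, numbered $0'$, $3$ and $4$. Define $W'$ from subsample $0'$ in the same way as $W$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the $n$ largest singular values of $WW'^*$, and set

$$\hat d_\nu=\sum_{j\le n}f_\nu(\hat\lambda_j)^2,\qquad \hat a_\nu=\max\{0,\langle\hat T_3,B_\nu\hat T_4\rangle\},\qquad \hat S(\nu)=\frac{(n\hat a_\nu)^2}{n\hat a_\nu+\hat d_\nu}.$$

Write $\hat d(\rho)$ for $\hat d_\nu$ when $\nu$ is the point mass at $\rho$. Let $\rho_0$ be a sufficiently large constant times the smallest positive $\hat\lambda_j$, and define $\rho_1<\rho_2<\cdots$ by

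$$\hat d(\rho_i)=\{1+1/\log(en)\}\,\hat d(\rho_{i+1}).$$

The grid consists of the $\rho_i$ that do not exceed $\max(\rho_0,\hat\lambda_1)$. Let $\hat\nu$ maximize $\hat S(\nu)$ over the mixtures on this grid.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold with $\mathcal F=\mathbb R$, $T\ne0$, $\|u\|_4\le2$ and $\|z\|_4\le2$. Compute $S_n$ from the true values $\lambda_j=\lambda_j(\Sigma)$ and $\pi_j=\mathbb E(z\xi_j)$. For every $x\ge1$, with probability at least $1-C\{x^{-1}+\log^2(en)/S_n\}$,*

$$C^{-1}S_n\le\hat S(\hat\nu)\le CS_n\qquad\text{and}\qquad |\hat\varphi(B_{\hat\nu})-\varphi|^2\le x/S_n .$$

The procedure needs no information about the spectrum or the first stage. Its constants depend on $\sigma$, and we have not optimized them.

### 3.2 Nonnegative weights can fail

GMM weights are normally nonnegative. The identity, ridge inverses, spectral cut-offs and regularized powers of $\hat\Sigma$ all have the form $h(\hat\Sigma)$ with $h\ge0$. The next result explains why (2.1) leaves this family.

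**Proposition 3.1.** *Let $(u,z,w)$ be centred Gaussian, with $\mathbb Eu^2=\mathbb Ez^2=1$, $\mathbb E(uz)=1/2$ and $\mathbb E(uw)=0$. Suppose the nonzero spectrum of $\Sigma$ consists of $n-1$ eigenvalues equal to $n^{2/3}$ and $K=\lceil n^{7/4}\rceil$ eigenvalues equal to one. Let $T$ lie in the second eigenspace, with $\|T\|^2=1/2$.*

*Then $\hat\varphi(B_{\hat\nu})-\varphi=O_p(n^{-1/8})$. In contrast, $\hat\varphi(B)$ is inconsistent whenever $B=h(\hat\Sigma)\ne0$ with $h\ge0$, even if $h$ is chosen from the eigenvalues of $\hat\Sigma$.*

*Proof.* We have $\kappa_n^2\asymp K/n$. The point mass at $\kappa_n$ has $d_\nu\lesssim n$ and $a_\nu\asymp1/\kappa_n$. Hence $S_n\gtrsim n^{1/4}$, and Theorem 3.1 gives the first claim.

Let $P$ project on the span of subsample 0. Write $B=h(0)(I-P)+B_1$, where $B_1\ge0$ has rank at most $N$. Put $H=\|\Sigma^{1/2}B\Sigma^{1/2}\|_{HS}$, where $HS$ denotes the Hilbert–Schmidt norm. Both parts of $B$ are nonnegative, so $H$ dominates the corresponding norm of each part.

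Rotations of the second eigenspace preserve $H$ and the law of the subsample. Averaging over them gives

$$\mathbb E\{\langle T,B_1T\rangle/H\}\le\sqrt N/K,\qquad \mathbb E\{\|\Sigma^{1/2}BT\|^2/H^2\}\le1/K .$$

By Lemma A.1, the compression of $P=W^*G^{-1}W$ to the first eigenspace has norm $O_p(n^{2/3}N/K)=o_p(1)$. Thus $H\gtrsim h(0)n^{7/6}$ with probability tending to one, and $N\langle T,BT\rangle/H=o_p(1)$.

Put $q=B\hat T_1$. Given the regressors, $\hat T_1$ is Gaussian, and its covariance is at least $\Sigma/(4N)$ with probability tending to one. Any Gaussian vector $X$ with nonzero covariance satisfies $\mathbb P(\|X\|^2\le x\operatorname{tr}\operatorname{Cov}X)\le\sqrt{ex}$, by the Chernoff bound. Hence $1/\langle q,\Sigma q\rangle=O_p(N/H^2)$. Also $\langle T,q\rangle^2=O_p(\langle T,BT\rangle^2+\|\Sigma^{1/2}BT\|^2/N)$. It follows that

$$N\langle T,q\rangle^2/\langle q,\Sigma q\rangle=o_p(1).$$

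Finally, condition on everything except the errors of subsample 2. Then $\hat\varphi(B)-\varphi$ is normal with variance

$$\tfrac12\sum_i\langle w_i,q\rangle^2\Big/\Big(\sum_iz_i\langle w_i,q\rangle\Big)^2 .$$

The squared correlation between $z$ and $\langle w,q\rangle$ is $o_p(1/N)$, so the reciprocal of this variance is $O_p(1)$. This rules out consistency. $\square$

## 4 Functional regressors and the rate of convergence

Let $(e_i)_{i\ge1}$ be a known orthonormal basis of $\mathcal F$, and let $\mathcal Le_i=ie_i$. Fix exponents

$$p>0,\qquad b>1/2,\qquad \ell\ge\eta>1/2,\qquad k\ge\ell+b .$$

**Assumption 3.** *We have $\|\mathcal L^p\varphi\|\le1$ and $\|u\|_4\le2$. For a constant $\Lambda$ and all $h\in\mathcal F$, $j\ge1$ and $\rho>0$,*

$$\|\langle z,h\rangle\|_4\le\Lambda\|\mathcal L^{-\eta}h\|,\qquad \|Th\|\le\Lambda\|\mathcal L^{-k}h\|,\qquad \lambda_j(\Sigma)\le\Lambda j^{-2b},$$

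$$A(\rho)\ge\Lambda^{-1}(\mathcal L^{2\ell}+\rho\mathcal L^{2k})^{-1}.$$

The exponent $k$ describes the ill-posedness of the unweighted moments, and $\ell$ bounds it after efficient weighting. Put $\chi=(k-\ell)/b\ge1$. The assumption allows the $i$th coordinate of $z$ to be predicted only by principal components of $w$ of rank about $i^\chi$. The setting of Florens and Van Bellegem (2014), in which the operators have common eigenfunctions and are comparable to powers of $\mathcal L$, corresponds to $\chi=1$.

Define

$$\omega_1=\frac1{2p+2\ell+1},\qquad \omega_2=\frac2{2p+4\ell-2\eta+1+\chi},\qquad \omega_3=\frac{1+4b}{2p+4k-2\eta+1}.$$

**Theorem 4.1.** *Let $\Lambda$ be sufficiently large, given the exponents. Over the models satisfying Assumptions 1 to 3, with $n$ observations,*

$$\inf_{\tilde\varphi}\sup\mathbb E\|\tilde\varphi-\varphi\|^2\asymp n^{-2p\min(\omega_1,\omega_2,\omega_3)} .$$

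*An estimator that is given $\Sigma$ attains $O(n^{-2p\min(\omega_1,\omega_2)})$ over the same class. The constants and the tuning of the estimators depend on $\sigma$, $\Lambda$ and the exponents.*

Comparing the exponents gives three regimes.

| Range of $\chi$ | Smallest exponent | Source of the difficulty |
|---|---|---|
| $\chi\le2p+2\eta+1$ | $\omega_1$ | ill-posedness |
| $2p+2\eta+1<\chi\le2p+4\ell-2\eta+1$ | $\omega_2$ | unknown first stage |
| $\chi>2p+4\ell-2\eta+1$ | $\omega_3$ | unknown weighting operator |

The case $\chi=1$ lies in the first regime, where estimating the weight has no cost in rate. In the third regime, a weight built from the true covariance beats every estimator based on the sample alone by a power of $n$, in maximal risk. In particular, it beats the identity weight and every estimated weight.

# APPENDIX

## A Lemmas and proofs

Write $|q|_\rho^2=\langle q,(\Sigma+\rho)^{-1}q\rangle$, $|q|_\nu^2=\int|q|_\rho^2\,d\nu$ and $f_*=\int\rho^{-1}d\nu$. We use $\kappa_n(\Sigma)$ and $d_\nu(\Sigma)$ for the quantities computed from the true spectrum. The phrase "with high probability" means with probability at least $1-Ce^{-cn}$.

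### A.1 The estimated weight

**Lemma A.1.** *Under Assumption 2, let $V$ be a fixed subspace of $\mathcal W$. If $C_0$ is large enough, the following hold with high probability.*

1. *$\|WW^*-N^{-1}\operatorname{tr}(\Sigma)I\|\lesssim\|\Sigma\|+(\operatorname{tr}\Sigma^2/N)^{1/2}$.*
2. *If $\dim V\le N$, then $\|Wq\|^2\lesssim\langle q,\Sigma q\rangle$ on $V$. If $\dim V\le n$, then $\frac12\langle q,\Sigma q\rangle\le\|Wq\|^2\le2\langle q,\Sigma q\rangle$ on $V$.*
3. *$\|W\|_{HS}^2\le2\operatorname{tr}\Sigma$.*

*Proof.* For independent sub-Gaussian $\zeta_j$ of variance one, Bernstein's inequality (Vershynin, 2018, Section 2.8) gives

$$\Big|\sum_jc_j(\zeta_j^2-1)\Big|\lesssim\|c\|_2\sqrt t+\|c\|_\infty t$$

with probability at least $1-2e^{-t}$. For a unit vector $v\in\mathbb R^N$, the variable $N\|W^*v\|^2$ has the form $\sum_j\lambda_j(\Sigma)\zeta_j^2$. Take $t=3N$ and a union bound over a $1/4$-net with at most $9^N$ points. This proves part 1.

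For $\langle q,\Sigma q\rangle=1$, the variable $\|Wq\|^2$ is an average of $N$ such squares. The same net argument on $V$ bounds the relative error by $C(\sqrt{t/N}+t/N)$, with $t=3\dim V+n$. This proves part 2. For part 3, apply the inequality to all the scores, with $t=cN$. $\square$

The lemma also applies to the projection of $w$ on any set of eigenvectors, and to the image of that projection under $\Sigma^{1/2}$.

**Lemma A.2.** *Under Assumption 2, let $V$ be a fixed subspace of dimension at most $n$. There is a constant $C_1\ge1$ such that, with high probability, for all $q\in V$ and all mixtures supported in $[C_1\kappa_n(\Sigma),\infty)$,*

$$\langle q,B_\nu q\rangle\asymp|q|_\nu^2,\qquad \|\Sigma^{1/2}B_\nu q\|^2\lesssim|q|_\nu^2,\qquad \|\Sigma^{1/2}B_\nu\Sigma^{1/2}\|_{HS}^2\lesssim d_\nu(\Sigma). \tag{A.1}$$

*Proof.* Let $P_1$ project on the first $n$ eigenvectors, and let $P_2=I-P_1$. Write $q_i=P_iq$, $W_i=WP_i$, $\Sigma_i=\Sigma P_i$ and $\kappa=\kappa_n(\Sigma)$. We work on the events of Lemma A.1 for $P_1w$, $P_2w$ and $\Sigma_2^{1/2}w$, with the subspaces $\operatorname{Range}P_1$ and $P_2V$. These events do not depend on $\rho$.

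The eigenvalues of $W_2W_2^*$ lie in an interval of length $C\kappa$. So does $\hat\tau$, because $G-W_2W_2^*$ is nonnegative and has rank less than $N$. Hence, for $\rho\ge C_1\kappa$ with $C_1$ large,

$$D:=W_2W_2^*-\hat\tau+\rho\quad\text{satisfies}\quad \rho/2\le D\le3\rho/2 .$$

Put $X_i=D^{-1/2}W_i$. On the range of $P_1$, put $F=(I+X_1^*X_1)^{-1}$, and let $Y=F^{1/2}(P_1-X_1^*X_2)$. The identity $(I+X_1X_1^*)^{-1}=I-X_1FX_1^*$ gives, block by block,

$$\rho B_\rho=Y^*Y+P_2-X_2^*X_2. \tag{A.2}$$

We have $\|F^{1/2}X_1^*\|\le1$. On the range of $P_1$, Lemma A.1 gives

$$\tfrac14\rho(\Sigma_1+\rho)^{-1}\le F\le3\rho(\Sigma_1+\rho)^{-1}.$$

For $q\in V$ and $C_1\ge16$, it also gives

$$\|X_2q_2\|^2\le\tfrac14\|q_2\|^2,\qquad \|X_2\Sigma^{1/2}\|^2\lesssim\kappa^2/\rho\le\rho,\qquad \|X_2\Sigma^{1/2}\|_{HS}^2\lesssim\|\Sigma_2\|_{HS}^2/\rho .$$

Since $\|\Sigma_2\|\le\rho$, we have $\rho|q|_\rho^2\asymp\langle q_1,Fq_1\rangle+\|q_2\|^2$. By (A.2),

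$$\rho\langle q,B_\rho q\rangle\ge\tfrac12\langle q_1,Fq_1\rangle+\|q_2\|^2-2\|X_2q_2\|^2\gtrsim\rho|q|_\rho^2 .$$

The reverse bound follows from $\|Yq\|^2+\|q_2\|^2\lesssim\rho|q|_\rho^2$.

The operators $Y\Sigma^{1/2}$, $\Sigma_2^{1/2}$ and $X_2\Sigma^{1/2}$ have norm $O(\sqrt\rho)$. Hence (A.2) also gives $\|\Sigma^{1/2}B_\rho q\|\lesssim|q|_\rho$. Integrating over $\nu$ and using Jensen's inequality proves the first two claims.

For the third, expand (A.2) as

$$\rho\,\Sigma^{1/2}B_\rho\Sigma^{1/2}=\Sigma_1^{1/2}F\Sigma_1^{1/2}+\Sigma_2+E_\rho .$$

Each term of $E_\rho$ is a product of $X_2\Sigma^{1/2}$, or its adjoint, with an operator of norm $O(\sqrt\rho)$. So $\|E_\rho\|_{HS}\lesssim\|\Sigma_2\|_{HS}$. Divide by $\rho$ and integrate. The first term then lies between $0$ and $3f_\nu(\Sigma_1)$. The others have Hilbert–Schmidt norm at most a constant times $f_*\|\Sigma_2\|_{HS}\le2\|f_\nu(\Sigma_2)\|_{HS}$. $\square$

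The population weight $\int(\Sigma+\rho)^{-1}d\nu$ satisfies (A.1) for every mixture and every $q$.

**Lemma A.3.** *Let $w$ satisfy Assumption 2, and let $y=\vartheta'x+\tilde u$ with $x\in\mathbb R^m$, $\|h'x\|_4\lesssim\|h\|$ and $\|\tilde u\|_4\lesssim1$. Put $Th=\mathbb E(h'x\,w)$ and $q_0=\mathbb E(\tilde uw)$. Let $B$ be a fixed bounded self-adjoint operator satisfying (A.1) on the span $V$ of $q_0$ and the range of $T$. Suppose $|Th|_\nu^2\ge\alpha\|h\|^2$ with $\alpha>0$, and set $S=(n\alpha)^2/\{n\alpha+d_\nu(\Sigma)\}$.*

*Let $\hat\vartheta$ be the estimator (2.2) with regressor $x$. There is an event $\mathcal E$ such that*

$$\mathbb P(\mathcal E^c)\lesssim m^2/S,\qquad \mathbb E\{|T(\hat\vartheta-\vartheta)|_\nu^2\mathbf 1_{\mathcal E}\}\lesssim\alpha m/S+(1+m/S)|q_0|_\nu^2 .$$

*Proof.* If $\|v\|_4\lesssim1$, the Cauchy–Schwarz inequality shows that $vw$ has covariance at most $C\Sigma$. Let $\varepsilon$ and $\varepsilon'$ be centred averages of such vectors over two different subsamples. By (A.1), for $q\in V$,

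$$\mathbb E\langle q,B\varepsilon\rangle^2\lesssim|q|_\nu^2/n,\qquad \mathbb E\langle\varepsilon',B\varepsilon\rangle^2\lesssim d_\nu(\Sigma)/n^2. \tag{A.3}$$

Choose a basis $h_1,\dots,h_m$ with $\langle Th_i,BTh_j\rangle=\delta_{ij}$. Then $|Th_i|_\nu\lesssim1$ and $\|h_i\|^2\lesssim1/\alpha$. By (A.3), the matrix $\hat M_{ij}=\langle\hat T_1h_i,B\hat T_2h_j\rangle$ satisfies

$$\mathbb E(\hat M_{ij}-\delta_{ij})^2\lesssim\frac1{n\alpha}+\frac{d_\nu(\Sigma)}{n^2\alpha^2}=\frac1S .$$

Take $\mathcal E=\{\|\hat M-I\|\le1/2\}$. Markov's inequality bounds $\mathbb P(\mathcal E^c)$.

Write $\hat r_2-\hat T_2\vartheta=q_0+\varepsilon$. On $\mathcal E$,

$$|T(\hat\vartheta-\vartheta)|_\nu^2\lesssim\sum_i\langle\hat T_1h_i,B(q_0+\varepsilon)\rangle^2 .$$

The form defined by $B$ is positive on $V$, so Bessel's inequality gives $\sum_i\langle Th_i,Bq_0\rangle^2\lesssim|q_0|_\nu^2$. By (A.3), the remaining part of each inner product has second moment at most a constant times

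$$\frac1n+\frac{d_\nu(\Sigma)}{n^2\alpha}+\frac{|q_0|_\nu^2}{n\alpha}\le\frac{\alpha+|q_0|_\nu^2}{S}.\qquad\square$$

### A.2 Concealed instruments

The next lemma shows that irrelevant instruments conceal a perturbation of the matrix of inner products. We write $\mathrm{TV}$ for the total variation distance between laws and $\|\cdot\|_1$ for the trace norm.

**Lemma A.4.** *Let $G_0=(\langle x_i,x_j\rangle)_{i,j\le n}$, where the $x_i$ are independent copies of a centred finite dimensional Gaussian vector with covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Suppose $\Delta^2=\sum_{j\ge n+5}\mu_j^2>0$. Then, for every fixed symmetric matrix $E$,*

$$\mathrm{TV}(G_0+E,G_0)\lesssim\|E\|_1/\Delta .$$

*Proof.* Decompose $E$ into orthogonal terms of rank one. Total variation is translation invariant, and the law of $G_0$ is invariant under orthogonal conjugation. It therefore suffices to treat a shift of the $(1,1)$ entry.

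Condition on $x_2,\dots,x_n$ and on $\langle x_1,x_i\rangle$ for $i\ge2$. This fixes every other entry. The vector $x_1$ remains Gaussian, and its covariance decreases by a matrix of rank at most $n-1$. Up to an additive constant, the $(1,1)$ entry is thus

$$Y=\sum_j\gamma_jX_j^2,\qquad X_j=\zeta_j+\beta_j .$$

Here the $\zeta_j$ are independent standard normals, the $\beta_j$ are constants, and the $\gamma_j$ are the positive eigenvalues of the conditional covariance, in decreasing order. By interlacing, $\gamma_j\ge\mu_{j+n-1}$. Rescale so that $\gamma_6=1$.

Put $p_j=\min(\gamma_j,1)$, $R=\sum_jp_j^2X_j^2$, $P=\sum_jp_j^2$ and $\bar R=\mathbb ER$. Then $\bar R\ge P\ge\max(6,\Delta^2)$. Since $p_j\le1$,

$$\mathbb Ee^{-sR}\le(1+2s)^{-P/2}\exp\{-s(\bar R-P)/(1+2s)\}.$$

This is at most $e^{-s\bar R/3}$ for $0\le s\le1$, and at most $27(1+2s)^{-3}e^{-\bar R/3}$ for $s\ge1$. Consequently

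$$\mathbb ER^{-2}=\int_0^\infty s\,\mathbb Ee^{-sR}\,ds\lesssim\bar R^{-2}.$$

Let $c_j=p_j^2/\gamma_j$, so that $c_j\le p_j$. The derivative of $Y$ along the vector field $(c_jX_j/(2R))_j$ equals one. For a smooth bounded $h$ with bounded derivative, Gaussian integration by parts gives $\mathbb Eh'(Y)=\mathbb E\{h(Y)Z\}$, where

$$Z=\frac{\sum_jc_j(\zeta_jX_j-1)}{2R}+\frac{\sum_jc_jp_j^2X_j^2}{R^2}.$$

To justify this step, replace $R$ by $R+\epsilon$ and use dominated convergence.

The first numerator has second moment $\sum_jc_j^2(2+\beta_j^2)\le2\bar R$. The second fraction is at most $1/R$. So $\mathbb E|Z|\lesssim\bar R^{-1/2}\le1/\Delta$. Applying this to translates of $h$ gives

$$|\mathbb Eh(Y+s)-\mathbb Eh(Y)|\lesssim|s|\,\|h\|_\infty/\Delta .$$

The bound is uniform in the conditioning variables, and the lemma follows. $\square$

We now describe the Gaussian designs used in both lower bounds. Let $m\delta^2\le1$ and $\vartheta\in\{-\delta,\delta\}^m$. Let $(y,z)$ be standard normal in $\mathbb R\times\mathbb R^m$, and put

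$$x=z+\vartheta y,\qquad u=y-\vartheta'z .$$

Then $x$ and $u$ are independent, $\|u\|_4\le2$ and $\operatorname{Cov}x\le2I$. Using further independent standard normal variables $\xi$, form a finite vector $w^\circ$ from the following groups, any of which may be absent.

- Group 0 has the $m$ coordinates $\sqrt{v_0}(\sqrt{s_0}\,x+\xi)$.
- Group $i\ge1$ has the $K_i$ coordinates $\sqrt{v_i}(\theta_{ij}'x+\xi_{ij})$. Here $K_i\ge2^iK_0m$, for a sufficiently large absolute integer $K_0$.
- The hidden group has the $m$ coordinates $\sqrt t\,x$.
- The mask has the coordinates $\sqrt{\mu_j}\,\xi_j$, with $\Delta$ defined as in Lemma A.4.

The instrument is $w=Uw^\circ$, embedded in $\mathcal W$, where $U$ is an orthogonal matrix. Call the design *regular* if $\frac12s_iI\le\sum_j\theta_{ij}\theta_{ij}'\le2s_iI$ for every $i\ge1$, where the $s_i\ge0$ are given numbers.

Let $D$ be the diagonal matrix with entries $v_i$, $t$ and $\mu_j$ on the corresponding groups. Define

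$$\Phi(\rho)=\sum_{i\ge0}s_ig_\rho(v_i)+\frac t\rho,\qquad \mathcal J=ns_0+n^2\sum_{i\ge1}\frac{s_i^2}{K_i}+\frac{n^2t^2}{\Delta^2},$$

with $0/0=0$. A regular design satisfies

$$U'\Sigma U\le\Big(3+4\sum_is_i\Big)D,\qquad \|T\|^2\le t+2\sum_is_iv_i,\qquad A(\rho)\ge\frac{\Phi(\rho)}{2+2\Phi(\rho)}I. \tag{A.4}$$

To see this, take $U=I$. Then $\Sigma=D_0+T(\operatorname{Cov}x)T^*$, where $D_0$ is $D$ with the hidden entries set to zero. The first two bounds follow from regularity. Regularity also gives $Q:=T^*(D_0+\rho)^{-1}T\ge\frac12\Phi(\rho)I$. The third bound then follows from $A(\rho)=(Q^{-1}+\operatorname{Cov}x)^{-1}$, and is trivial if $\Phi(\rho)=0$.

**Lemma A.5.** *There is an absolute $c>0$ with the following property. If $\delta^2\mathcal J\le c$, then every possibly randomized estimator based on $n$ observations has $\mathbb E\|\tilde\vartheta-\vartheta\|^2\ge m\delta^2/8$ at some regular design with these parameters.*

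*Proof.* Independently draw $\vartheta$ uniformly, $U$ from Haar measure, and each $\theta_{ij}$ from $N(0,s_iI/K_i)$. By the net argument of Lemma A.1, regularity fails with probability at most $\sum_i2e^{-cK_i}\le1/8$.

Because $U$ is uniform, the observed instruments can be simulated from the matrix of inner products of the $w^\circ$, by a rule that does not involve the parameters. The data are therefore a randomization of three objects: the observations of $(y,z)$, the coordinates of the groups $i\ge0$, and the matrix of inner products of the hidden group and the mask together.

Compare two values of $\vartheta$ that differ in one coordinate, say the first. Condition on the observations of $(y,z)$ and on all coordinates of the $\theta_{ij}$ except the first. The law of these variables does not depend on $\vartheta$. Let $\mathbf y,\mathbf z\in\mathbb R^n$ collect the observations of $y$ and of the first coordinate of $z$. Put $\mathbf x_\pm=\mathbf z\pm\delta\mathbf y$ and

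$$E=\mathbf x_+\mathbf x_+'-\mathbf x_-\mathbf x_-'=2\delta(\mathbf z\mathbf y'+\mathbf y\mathbf z').$$

Then $\mathbb E\|E\|_1^2\le16\delta^2n^2$. The remaining parts of the data are conditionally independent, and they differ as follows.

- Group 0 contributes a Kullback–Leibler divergence of at most $2s_0\delta^2\|\mathbf y\|^2$.
- After scaling, the $n$ observations of a coordinate in group $i\ge1$ are Gaussian, with a common mean and covariances $V_\pm=I+(s_i/K_i)\mathbf x_\pm\mathbf x_\pm'$. Since $V_\pm\ge I$, the divergence is at most $\frac12\|V_+-V_-\|_{HS}^2\le\frac12(s_i/K_i)^2\|E\|_1^2$.
- The matrix of inner products is shifted by $tE$. By Lemma A.4, the total variation distance is $O(t\|E\|_1/\Delta)$.

Pinsker's and Jensen's inequalities bound the distance between the two laws of the data by $C\delta\sqrt{\mathcal J}$. This is at most $1/2$ when $c$ is small.

The sign of each coordinate of $\vartheta$ is therefore misestimated with probability at least $1/4$. With probability at least $1/8$, this happens and the design is regular. Each such error contributes at least $\delta^2$ to the loss. Summing over the coordinates proves the claim. $\square$

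### A.3 Proof of Theorem 2.1

**Upper bound.** We may assume $S_n\ge1$. Choose a mixture in (2.4) with $S_n(\nu)\ge S_n/2$, and multiply its support points by $C_1$. By (2.5), the new mixture, again called $\nu$, has $S_n(\nu)\gtrsim S_n$.

Every model in the class has $\kappa_n(\Sigma)\le\kappa_n$, $d_\nu(\Sigma)\le d_\nu$ and $|T|_\nu^2\ge a_\nu$. Apply Lemma A.2, and then Lemma A.3 conditionally on subsample 0, with $m=1$, $q_0=0$ and $\alpha=a_\nu$. The truncated estimator has risk $O(S_n^{-1}+e^{-cn})$. This is $O(S_n^{-1})$ because $S_n\le n$. With the population weight, the same argument applies to every mixture and gives $S_n^\circ$.

**Lower bound.** Replace $\pi^2$ by $20\pi^2$, which changes the index by a bounded factor. Until the last step, $a$ and $\pi$ refer to the enlarged sequence. We construct a design with $m=1$ and $\Phi\ge a$ whose cost $\mathcal J$ is controlled by the index.

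*Step 1: allocation of the spectrum.* Let $K_i=2^iK_0$ for $1\le i\le L$, where $L\ge1$ is the first index with $K_L\ge n$. Assign the eigenvalue indices as follows.

- Index 1 goes to group 0, with $v_0=\lambda_1$.
- Index 2 goes to the hidden group.
- The indices in $(K_i,2K_i]$ go to group $i$, with $v_i=\lambda_{2K_i}$.
- The indices above $2K_L$ go to the mask, with variances $\lambda_j$. We keep finitely many, enough to retain half of $\Delta^2$.

Set $n'=(8K_0+12)n$, $\kappa=\kappa_{n'}$ and $S=S_{n'}$. Since $n'/2\ge2K_L+n+5$, we have $\Delta^2\gtrsim n\kappa^2$. Hence $\mathcal J\lesssim\mathcal J'$, where

$$\mathcal J'=ns_0+n^2\sum_{i=1}^Ls_i^2/K_i+nt^2/\kappa^2 .$$

If $\kappa=0$, we require $t=0$.

*Step 2: one mixture.* Put $\bar\rho=\max(\kappa,\lambda_1)$, and let $\nu$ be a mixture supported in $[\kappa,\bar\rho]$. We claim that some $(s,t)\ge0$ satisfies

$$\int\Phi\,d\nu\ge a_\nu,\qquad \mathcal J'\le C(S+1). \tag{A.5}$$

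We may assume $a_\nu>0$. Put $f_i=f_\nu(v_i)$ and $d'=\sum_{i\ge1}K_if_i^2+n\kappa^2f_*^2$. Splitting the sum that defines $d_\nu$ at the points $2K_i$ and $n'$ gives

$$d_\nu\le4K_0+2\sum_{1\le i<L}K_if_i^2+n'f_L^2+n'\kappa^2f_*^2\lesssim1+d' .$$

Since $S_n(\nu)\le S$, we obtain $(na_\nu)^2\lesssim S(na_\nu+1+d')$.

If $d'\ge na_\nu$, take

$$s_0=0,\qquad s_i=a_\nu K_if_i/d',\qquad t=a_\nu n\kappa^2f_*/d' .$$

Then $\int\Phi\,d\nu=a_\nu$ and $\mathcal J'=(na_\nu)^2/d'$. This is $O(S)$ if $d'\ge1$, and is at most one otherwise.

If $d'<na_\nu$, then $na_\nu\lesssim S+1$. In this case $\kappa\le\lambda_1$, since otherwise $\nu$ is the point mass at $\kappa$ and $d'\ge n\ge na_\nu$. Hence $f_\nu(\lambda_1)\ge1/2$. Take $s_0=2a_\nu$ and set the other parameters to zero. This proves (A.5).

*Step 3: all values of $\rho$.* The set $\{(s,t)\ge0:\mathcal J'\le C(S+1)\}$ is convex and compact, and $\Phi$ is linear in $(s,t)$. Take any finite set of positive $\rho$ in $[\kappa,\bar\rho]$. By (A.5) and the minimax theorem, one point satisfies $\Phi(\rho)\ge a(\rho)$ on that set. By compactness, one point does so for all positive $\rho\in[\kappa,\bar\rho]$.

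Both $\rho\Phi(\rho)$ and $\rho a(\rho)$ are nondecreasing. For $\rho\ge\bar\rho$ we also have $\rho a(\rho)\le2\bar\rho a(\bar\rho)$. Doubling $(s,t)$ therefore covers $\rho\ge\bar\rho$.

If $\kappa>0$, adding $\kappa a(\kappa)$ to $t$ covers $\rho<\kappa$. The point mass at $\kappa$ has $d_\nu\le2n'$, so $na(\kappa)^2\lesssim S$. Thus we still have $\mathcal J'\lesssim S+1$, and now $\Phi\ge a$ everywhere.

By the Cauchy–Schwarz inequality,

$$\sum_{i\ge0}s_i\lesssim(S+1)/n+\{(S+1)/n\}^{1/2}.$$

Since $S\le20c_0n'$, this sum is at most $1/2$ when $c_0$ is small and $n$ is at least an absolute constant $n_0$.

*Step 4: the variance of the hidden group.* If $t\le\lambda_2$, no change is needed. If $t>\lambda_2$, the inequality $\Phi(\lambda_1)\ge a(\lambda_1)$ gives $\pi_1^2\le s_0+4t/\lambda_1$. There are two cases.

- If $\pi_1^2\le2s_0$, replace the parameters by $s_0=\pi_1^2$, $s_i=0$ for $i\ge1$, and $t=\sum_{j\ge2}\pi_j^2\lambda_j\le\lambda_2$.
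- Otherwise $\pi_1^2\lambda_1\le8t$. Set every $s_i$ to zero, drop group 0, and assign index 1 to the hidden group. Replace $t$ by $\sum_j\pi_j^2\lambda_j$, which is at most $\min(9t,\lambda_1)$.

In both cases $\Phi\ge a$ still holds, $\sum_is_i\le1/2$, and $\mathcal J'$ grows by at most a constant factor.

*Step 5: conclusion.* Divide every $v_i$, every $\mu_j$ and $t$ by five. This leaves $\mathcal J$ unchanged and reduces $\Phi$ by a factor of at most five. In terms of the original sequence $\pi$, we have $\Phi\ge4a$ and $a\le1/4$. By (A.4), every regular design satisfies (2.3).

Lemma A.5 with $\delta^2=c/(S+1)$ gives $\mathcal R_n\gtrsim1/(S+1)$ for $n\ge n_0$. For $n<n_0$, we have $\mathcal R_n\ge\mathcal R_{n_0}\gtrsim1$. Since $\mathcal R_n$ and $S_n$ are monotone in $n$, one integer $C$ serves for both bounds. $\square$

### A.4 Proof of Theorem 3.1

**The spectrum.** Put $\Delta_n^2=\sum_{j>n}\lambda_j^2$. We first show that, with high probability,

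$$\hat\lambda_j^2\asymp\lambda_j^2+\Delta_n^2/n\qquad(j\le n). \tag{A.6}$$

With the notation of Lemma A.2, write $H=W'\Sigma W'^*=H_1+H_2$, where $H_i=W'\Sigma_iW'^*$. By Lemma A.1, the $j$th eigenvalue of $H_1$ lies in $[\lambda_j^2/2,2\lambda_j^2]$, and

$$\|H_2-(\Delta_n^2/N)I\|\le\Delta_n^2/(2N)+C\lambda_n^2 .$$

Both matrices are nonnegative. Hence the $j$th eigenvalue of $H$ has the order of the right side of (A.6).

The $\hat\lambda_j^2$ are the leading eigenvalues of $W'W^*WW'^*$. Given $W'$, part 2 of Lemma A.1 shows that this quadratic form is at most $CH$, and is at least $H/2$ on the span of the first $n$ eigenvectors of $H$. The Courant–Fischer formula gives (A.6).

We now condition on subsamples 0 and $0'$, and assume (A.6) and (A.1) with $V$ spanned by $T$. If $\kappa_n>0$, then $C_1\kappa_n\le\rho_0\lesssim\kappa_n$. If $\kappa_n=0$, then $\rho_0$ has the order of the smallest positive eigenvalue. In either case, raising the floor in (2.4) to $\rho_0$ changes the index by a bounded factor.

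For a mixture supported above $\rho_0$, the function $f_\nu$ is concave and is comparable to $xf_*$ on $[0,\kappa_n]$. Therefore

$$\hat d_\nu\asymp\sum_{j\le n}f_\nu(\lambda_j)^2+f_*^2\Delta_n^2\asymp d_\nu .$$

**The grid.** Put $\bar\rho=\max(\rho_0,\hat\lambda_1)$. On $[\rho_0,\bar\rho]$ we have $c\le\hat d(\rho)\le n$, so the grid has $O(\log^2(en))$ points. We show that some mixture on it has $S_n(\nu)\gtrsim S_n$.

Start from a nearly optimal mixture supported above $\rho_0$. For $\rho>\bar\rho$, we have $g_\rho\asymp(\bar\rho/\rho)g_{\bar\rho}$ on $[0,\lambda_1]$. Move each such atom to $\bar\rho$ and multiply its mass by $\bar\rho/\rho$. This changes $S_n(\nu)$ by a bounded factor, and renormalizing the total mass to one can only increase it.

Next round each support point $\rho$ down to a grid point $\rho_i$, which does not decrease $a_\nu$. The vectors $\mathbf g_\rho=(g_\rho(\hat\lambda_j))_{j\le n}$ satisfy

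$$\|\mathbf g_{\rho_i}-\mathbf g_\rho\|^2\le\|\mathbf g_{\rho_i}\|^2-\|\mathbf g_\rho\|^2\le\|\mathbf g_\rho\|^2/\log(en).$$

A nonnegative nonincreasing vector $\mathbf g$ has $g_j\le\|\mathbf g\|/\sqrt j$, so $\|\mathbf g\|\le\sum_jg_j/\sqrt j$. It follows that

$$\int\|\mathbf g_\rho\|\,d\nu\le\sum_{j\le n}f_\nu(\hat\lambda_j)/\sqrt j\le\{\hat d_\nu\log(en)\}^{1/2}.$$

Rounding therefore multiplies $\hat d_\nu$ by at most four, as required.

**The selection.** The error $\langle\hat T_3,B_\nu\hat T_4\rangle-\langle T,B_\nu T\rangle$ equals $\nu'\zeta$, for a random vector $\zeta$ indexed by the grid. Put $\Gamma=\mathbb E\zeta\zeta'$. By (A.3), $\nu'\Gamma\nu\lesssim(na_\nu+d_\nu)/n^2$. Moreover $(\nu'\zeta)^2\le(\zeta'\Gamma^+\zeta)(\nu'\Gamma\nu)$, and the mean of $\zeta'\Gamma^+\zeta$ is at most the number of grid points. So there is a variable $Z$ with $\mathbb EZ^2\lesssim\log^2(en)$ such that

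$$n|\nu'\zeta|\le Z(na_\nu+d_\nu)^{1/2}$$

for all mixtures on the grid.

If $S_n(\nu)\ge CZ^2$ with $C$ large, then $\hat a_\nu\asymp a_\nu$ and $\hat S(\nu)\asymp S_n(\nu)$. Otherwise both $na_\nu$ and $n\hat a_\nu$ are $O(Z^2+Z\sqrt{d_\nu})$, and so $\hat S(\nu)\lesssim Z^2$.

On the event $Z^2\le cS_n$, with $c$ small, the maximizer therefore falls in the first case, and $\hat S(\hat\nu)\asymp S_n(\hat\nu)\asymp S_n$. This event fails with probability $O(\log^2(en)/S_n)$. Subsamples 1 and 2 are independent of $B_{\hat\nu}$, so Lemma A.3 and Markov's inequality complete the proof. The terms $e^{-cn}$ are absorbed because $S_n\le4n$. $\square$

### A.5 Proof of Theorem 4.1

**Upper bound.** The rates are polynomial, so we may use $3N$ observations in place of $n$, and assume that $n$ is large. Take

$$m=\lfloor n^{\min(\omega_1,\omega_2,\omega_3)}\rfloor,\qquad \rho=\max\{m^{-2(k-\ell)},Cn^{-2b}\},$$

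with $C$ large enough that $\rho\ge C_1\kappa_n(\Sigma)$ over the class. Apply (2.2) with weight $B_\rho$ and regressor $x=(i^\eta\langle z,e_i\rangle)_{i\le m}$. Let $\tilde\varphi$ be the projection of $\sum_{i\le m}i^\eta\hat\vartheta_ie_i$ on the unit ball of $\mathcal F$.

Let $\varphi_{>m}$ be the part of $\varphi$ beyond the first $m$ coordinates. Since $m+1\le n$, Lemmas A.2 and A.3 apply with $\tilde u=u+\langle z,\varphi_{>m}\rangle$ and $q_0=T\varphi_{>m}$.

The sequence $i^{2\eta}/(i^{2\ell}+\rho i^{2k})$ is decreasing, and $\rho m^{2k}\ge m^{2\ell}$. Assumption 3 therefore allows $\alpha\asymp m^{2\eta-2k}/\rho$. For $h$ in the span of $e_1,\dots,e_m$, it also gives

$$|Th|_\rho^2\gtrsim\alpha m^{-2\eta}\|h\|^2,\qquad |q_0|_\rho^2\le\|q_0\|^2/\rho\lesssim\alpha m^{-2\eta-2p},\qquad d_\nu(\Sigma)\lesssim\rho^{-1/(2b)},$$

where $\nu$ is the point mass at $\rho$. Using $m^2\le m^{2\eta+1}$, we obtain

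$$\mathbb E\|\tilde\varphi-\varphi\|^2\lesssim m^{-2p}+m^{2\eta+1}\Big\{\frac1{n\alpha}+\frac{\rho^{-1/(2b)}}{n^2\alpha^2}\Big\}+e^{-cn}.$$

If $\rho=m^{-2(k-\ell)}$, the middle term has order

$$m^{2\ell+1}/n+m^{4\ell-2\eta+1+\chi}/n^2 .$$

If $\rho=Cn^{-2b}$, we use $\alpha\lesssim1$ and bound it by a multiple of $m^{4k-2\eta+1}/n^{1+4b}$. By the choice of $m$, all these terms are $O(m^{-2p})$.

When $\Sigma$ is given, use the population weight with $\rho=m^{-2(k-\ell)}$ and $m=\lfloor n^{\min(\omega_1,\omega_2)}\rfloor$. Only the first case then occurs.

**Lower bound.** Fix $m$. For each $i\notin(m,2m]$, set $\langle\varphi,e_i\rangle=0$ and $\langle z,e_i\rangle=i^{-\eta}\zeta_i$. Give the instrument a separate coordinate

$$i^{\ell-k}(i^{\eta-\ell}\zeta_i+\xi_i),$$

where all $\zeta_i$ and $\xi_i$ are independent standard normals. This coordinate has variance at most $2i^{-2(k-\ell)}\le2i^{-2b}$. Its covariance with $\langle z,e_i\rangle$ is $i^{-k}$, so its ridge fit is at least $(2i^{2\ell}+\rho i^{2k})^{-1}$.

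On the indices in $(m,2m]$, place an independent design from Section A.2, with its instrument in an orthogonal subspace. Multiply its regressor by $m^{-\eta}$ and its coefficient by $m^\eta$. With $\delta^2=cm^{-2p-2\eta-1}$ and $c$ small, we have $\|\mathcal L^p\varphi\|\le1$. Put $v=m^{-2(k-\ell)}$ and $s=m^{2\eta-2\ell}\le1$, and consider three designs.

1. Only group 0 is present, with $(s_0,v_0)=(s,v)$. Then $\mathcal J=nm^{2\eta-2\ell}$.
2. Only group 1 is present, with $(s_1,v_1)=(s,v)$ and $K_1=\lceil2K_0m^\chi\rceil$. Then $\mathcal J\lesssim n^2m^{4\eta-4\ell-\chi}$.
3. Only the hidden group and the mask are present, with $t=sv$ and $\mu_j=j^{-2b}$ for $j\le2n+5$. Then $\mathcal J\lesssim n^{1+4b}m^{4\eta-4k}$.

In each case $\Phi(\rho)\ge sg_\rho(v)$. After rescaling, (A.4) gives on this block

$$\|T\|^2\le2m^{-2k},\qquad A(\rho)\ge\tfrac14(m^{2\ell}+\rho m^{2k})^{-1}I .$$

Apart from the mask, $D$ has $O(m^\chi)$ entries, each at most $v=(m^\chi)^{-2b}$. The whole instrument therefore has $\lambda_j(\Sigma)\lesssim j^{-2b}$. So every regular design satisfies Assumption 3 when $\Lambda$ is large.

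For the $i$th design, take $m=\lceil n^{\omega_i}\rceil$. Then $\mathcal J\lesssim m^{2p+2\eta+1}$, and Lemma A.5 applies once $c$ is small. The coordinates outside the block only add independent randomization. The maximal risk is thus at least

$$m^{2\eta}\cdot m\delta^2/8\gtrsim n^{-2p\omega_i}.$$

Taking the largest of the three bounds completes the proof. $\square$
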